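\documentclass[10pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[top=1in,left=1in,right=1in,bottom=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\pa}{\partial}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\Om}{\Omega}
\newcommand{\mH}{{\mathcal H}}
\newcommand{\mP}{{\mathcal P}}
\newcommand{\mK}{{\mathcal K}}
\newcommand{\mR}{{\mathcal R}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\To}{T_{\rm opt}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Optimal Control Time for the Wave Equation on a Graph:\\
a Square Root Law for Generic Lengths and the Rauzy Gasket}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We study the optimal time of exact controllability on a finite metric graph as a function of the edge lengths. Cycles, delta-prime conditions and internal controls are allowed. The controls are assumed to reach the edges one after another, as in the known constructions. On every such graph the optimal time, restricted to rationally independent lengths, is locally H\"older continuous with exponent $1/2$. In general this exponent cannot be improved. We compute the time by continued fraction algorithms in three cases: a tripod whose fixed edges have irrational ratio, a class of graphs with one fully controlled junction, and a linear family of lengths on any branching tree controlled at all leaves but one. In a family with three rationally independent parameters, the optimal time equals the travel time bound exactly on the Rauzy gasket.

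\section{Introduction}

The basic questions about a network of vibrating strings are where the controls must act and for how long; see \cite{AI}, \cite{DZ}, \cite{LLS}. Much is known about the first. A tree is exactly controllable from all leaves but one, while a graph with cycles needs internal controls. Avdonin and Zhao \cite{AZ2} constructed such controls on general graphs with Kirchhoff conditions; see also \cite{AE}. Avdonin, Edward and Leugering \cite{AEL} treated delta-prime conditions on a tripod and on a ring with two attached edges, and proposed these graphs as models for a general theory.

Less is known about the time. The constructions in \cite{AZ1}, \cite{AZ2}, \cite{AEL} decompose the graph into paths, and their control times are finite combinations of sums, maxima and minima of edge lengths. For some graphs these times are optimal. Ammari, Duca, Joly and Le Balc'h \cite[Section 7.1 and Appendix C]{ADJL} discuss the optimal time for distributed controls and find it in one example. Arithmetic properties of the lengths are known to affect the space of reachable states when exact controllability fails \cite{DZ}, and circle rotations appear in the work of Ammari and Sini \cite{AmS} on point sources on the line.

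We show that the optimal time is an arithmetic quantity even for systems that are exactly controllable for all lengths. It can be nearly half of the time given by paths, and already for boundary control of trees no finite formula of the above kind represents it. It nevertheless obeys a general law. Among rationally independent lengths, a perturbation of size $\ep$ changes it by at most $C\sqrt{\ep}$, and changes of this order occur. We also find the optimal time for the tripod of \cite{AEL} when its fixed edges have irrational ratio.

Several ideas are borrowed. The potential is removed by the compactness--uniqueness method \cite{BLR}. The moves in Section \ref{star} are a version of the Rips machine for systems of isometries \cite{GLP}. The reduction of periods in Section \ref{cyc} is the one used in \cite{CMR}, \cite{TZ} to extend the theorem of Fine and Wilf \cite{FW}, and its relation to the Rauzy gasket is known \cite{AS}. The dimension counts in Section \ref{proof} are modeled on arguments for amenable groups, as in \cite{El}.

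\section{Problem statement}

Let $\Om$ be a connected metric graph with vertex set $V$ and $N\geq2$ edges. Its edge lengths are $l=(l_1,\ldots,l_N)$ and its total length is $L$. For a function $u$ on $\Om$, the vector $u|_V\in{\mathbb C}^{2N}$ lists its values at the ends of the edges, and $\pa u$ lists its derivatives there, directed away from the vertices.

The vertex conditions are given by a subspace $X=\bigoplus_vX_v$ of ${\mathbb C}^{2N}$. For the Dirichlet condition $X_v=0$. For the Kirchhoff conditions $X_v$ consists of the constant vectors. For the delta-prime conditions of \cite{AEL} (equal derivatives, values with sum zero) it consists of the vectors with sum zero. The controls take values in subspaces $U_1\subset X^\perp$ and $U_2\subset X$, which are also direct sums over the vertices. With $q$ real and bounded, we consider
\begin{gather}
u_{tt}-u_{xx}+q(x)u=0,\qquad u(\cdot,0)=u_t(\cdot,0)=0,\label{eq}\\
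u|_V-f_1\in X,\quad \pa u-f_2\in X^\perp,\qquad f_1\in H^1_0(0,T;U_1),\quad f_2\in L^2(0,T;U_2).\label{vc}
\end{gather}
Let $\mH=L^2(\Om)$, and let $\mH^1_0$ consist of the edgewise $H^1$ functions with $u|_V\in X$. The system is exactly controllable in time $T$ if $(u(\cdot,T),u_t(\cdot,T))$ ranges over all of $\mH^1_0\times\mH$. The infimum of such $T$ is denoted by $\To=\To(l)$.

Let $\Pi_1,\Pi_2$ be the orthogonal projections onto $U_1,U_2$. We call the controls \emph{sweeping} if the edges can be numbered so that each $e_k$ has an end $\al$ with the following property:
\begin{quote}
if $\xi\in X$ and $\zeta\in X^\perp$ vanish at both ends of $e_1,\ldots,e_{k-1}$, and $\Pi_2\xi=\Pi_1\zeta=0$, then $\xi_\al=\zeta_\al=0$.
\end{quote}
In other words, the observations determine the Cauchy data edge by edge. This condition does not involve the lengths. It holds for trees controlled at all leaves but one, for the controls of \cite{AZ2} on any graph, for both examples in \cite{AEL}, and for all examples below.

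We call a vector \emph{independent} if its entries are linearly independent over $\mathbb Q$.

\begin{thm}\label{thm1}
Suppose the controls are sweeping.

a) The time $\To$ does not depend on $q$ and is at most $2L$. For every compact $\mK\subset(0,\infty)^N$ there is a constant $C$, depending only on $N$ and $\mK$, such that
\begin{equation}\label{holder}
|\To(l)-\To(l')|\leq C\,|l-l'|^{1/2}\qquad\mbox{for all independent } l,l'\in\mK .
\end{equation}

b) There is a star with four edges, delta-prime conditions and sweeping controls for which the exponent $1/2$ in \eqref{holder} cannot be increased.
\end{thm}

We turn to exact values. The tripod of \cite{AEL} has center $v_0$, edges $e_j=v_0v_j$, and the conditions
\begin{equation}\label{tri}
\begin{gathered}
u_1(v_1,t)=f_1(t),\qquad u_2(v_2,t)=u_3(v_3,t)=0,\\
\pa u_2-f_2=\pa u_1=\pa u_3,\qquad u_1+u_2+u_3=0\quad\mbox{at } v_0 .
\end{gathered}
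\end{equation}
Put $a=l_2$, $b=l_3$, $m=l_1/2+b$, $k=\lfloor m/a\rfloor$ and $\langle x\rangle_B=\dist(x,2B\Z)$. Start from
$$B=b,\quad c_1=\langle ka\rangle_b,\quad c_2=\langle (k+1)a\rangle_b,\quad r_1=ka-m+\frac{a+b}2,\quad r_2=b-r_1,\quad d_0=\max(-r_1,-r_2).$$
Step $n\geq1$ is as follows. If some $c_i$ equals $0$ or $B$, put $d_n=r_i$ and stop. Otherwise choose $i$ minimizing $c_i-r_i$, let $j$ be the other index, put $d_n=c_i-r_i$, and replace
\begin{equation}\label{step}
(B,\ c_i,\ r_i,\ c_j)\quad\mbox{by}\quad\big(B-c_i,\ \langle B\rangle_{B-c_i},\ r_i-c_i,\ \langle B-c_j\rangle_{B-c_i}\big).
\end{equation}

\begin{thm}\label{thm2}
For the tripod \eqref{tri} with $l_2/l_3$ irrational,
$$\To=L+2\sup_n d_n,\qquad L\leq\To\leq L+l_2+l_3 .$$
\end{thm}

For $l_2\geq l_3$, the time obtained in \cite{AEL} is $2\max(l_2,l_1+l_3)$. If $l_1<2(l_2-l_3)$, the algorithm stops at once and shows that this time is optimal. As $l_1\to\infty$, it is asymptotically twice the optimal time. For $l=(10,\sqrt2,1)$ it equals $22$, while $\To=L+2d_4=16\sqrt2-10\approx12.63$.

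The next result uses the fully subtractive algorithm. For a finite nonempty set $\mP=\mP_0$ of positive numbers, let
$$a_n=\min\mP_n,\qquad \mP_{n+1}=\{a_n\}\cup\{p-a_n:\ p\in\mP_n,\ p>a_n\},\qquad s_n=a_0+\cdots+a_{n-1},$$
with $s_0=0$. For $\la>0$ define
\begin{equation}\label{theta}
\Theta(\la,\mP)=\max\Big\{\la,\ \max\mP,\ \sup_{n\geq0}\,\min(s_n+2a_n,\ 2\la-s_n)\Big\}.
\end{equation}

A \emph{bouquet} consists of a vertex $v_0$, a root edge joining it to a leaf with a Dirichlet control, and one or more petals at $v_0$. A petal is either an edge with a fixed Dirichlet end, or a ring of two edges meeting at an uncontrolled vertex. Its \emph{period} is twice the length of the edge, or the circumference of the ring. All interior vertices carry delta-prime conditions. At $v_0$ all differences of derivatives are controlled, so that $U_2=X_{v_0}$.

\begin{thm}\label{thm3}
a) For a bouquet with root length $\la$ and set of periods $\mP$, we have $\To=\Theta(\la,\mP)$.

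b) Let $\Om$ be a tree with Kirchhoff conditions, one fixed Dirichlet leaf, and Dirichlet controls at all other leaves. Let $v_0,v_1,\ldots,v_{n+1}$, $n\geq1$, be a path ending at the fixed leaf, where $v_0$ may be an interior point of an edge. Put $\la=\dist(v_0,v_1)$, $x_0=0$, and $x_k=\dist(v_1,v_k)$ for $k\geq1$. Suppose that for some $h>0$ and each $0\leq k\leq n$, removing the edges of the path leaves at $v_k$ a nontrivial subtree $\Om_k$ whose controlled leaves are all at distance $h+x_k$ from $v_k$. Then
$$\To=2h+\Theta\big(\la,\{2x_2,\ldots,2x_{n+1}\}\big).$$
\end{thm}

No arithmetic assumption is made in Theorem \ref{thm3}.

\begin{cor}
Consider any tree with $N\geq 3$ edges and no vertices of degree two, controlled as in Theorem \ref{thm3}b). Then $\To$ is not a semialgebraic function of the edge lengths.
\end{cor}

Indeed, take $n=1$ and choose lengths satisfying the hypothesis. With $p=2x_2$ and $\la\geq p$, formula \eqref{theta} gives $\To=2h+\la+p-\dist(\la,p\Z)$. As a function of the one edge length that varies with $\la$, this has infinitely many corners.

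Finite speed of propagation gives the \emph{travel time bound}
\begin{equation}\label{tt}
\To\geq T_0:=2\max_{x\in\Om}\dist(x,\mbox{controlled vertices}).
\end{equation}
In Theorem \ref{thm3} we have $T_0=2h+\max(\la,\max\mP)$, with $h=0$ for bouquets.

Given a triple $z$ of nonnegative numbers, repeatedly subtract from the largest entry the sum of the other two. Let $\gamma(z)$ be the absolute value of the first negative entry that appears, and let $\gamma(z)=0$ if none appears. The \emph{Rauzy gasket} $\mathcal G$ is the set of $z$ with $z_1+z_2+z_3=1$ and $\gamma(z)=0$; see \cite{AS}. Its Hausdorff dimension lies between $1.19$ and $1.7415$, by \cite{GM} and \cite{PS}.

\begin{thm}\label{thm4}
In either case of Theorem \ref{thm3}, suppose that there are three periods $p_1,p_2,p_3$, that they are independent, and that $\la=(p_1+p_2+p_3)/2$. Suppose also that $z_i=\la-p_i>0$ for each $i$. Then
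$$\To=T_0+\gamma(z).$$
In particular, the travel time bound is attained if and only if $z/\la\in\mathcal G$.
\end{thm}

{\bf Remark.} Independence cannot be dropped from \eqref{holder}. We have $\Theta(3,\{1\})=4$, whereas $\Theta(3,\{1,p\})=3$ for irrational $p$ near $1$, because then $s_n+2a_n\leq1+p$. We do not decide controllability at $T=\To$. The ring with two controls in \cite{AEL} is covered by Theorem \ref{thm1}a), but we have no formula for its optimal time.

Section \ref{fw} reduces the problem to linear algebra. Section \ref{star} proves Theorem \ref{thm2}, Section \ref{cyc} proves Theorems \ref{thm3} and \ref{thm4}, and Section \ref{proof} proves Theorem \ref{thm1}.

\section{Proofs.}
\subsection{Forward problem and silent waves}\label{fw}

Let $q=0$. On each edge,
\begin{equation}\label{dal}
u_t=F(t+x)+G(t-x),\qquad u_x=F(t+x)-G(t-x).
\end{equation}
Put $\xi=u_t|_V$ and $\zeta=\pa u$. The amplitudes arriving at the vertices are $w=(\xi+\zeta)/2$, and those leaving are $(\xi-\zeta)/2$. Let $S$ be the unitary map equal to $I$ on $X$ and to $-I$ on $X^\perp$. For an end $\al$, let $\bar\al$ be the opposite end and $l_\al$ the length of the edge. Then \eqref{vc} becomes
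\begin{equation}\label{rec}
w_\al(t+l_\al)=\big(Sw(t)+g(t)\big)_{\bar\al},\qquad g=f_1'-f_2 .
\end{equation}
The \emph{state} at time $s$ is the family $w_\al(t)$, $s\leq t<s+l_\al$. Solving \eqref{rec} by steps from the zero state and integrating $u_t$ in time, we obtain the solution of \eqref{eq}--\eqref{vc}. Its edgewise $H^1\times L^2$ norm is bounded on $[0,T]$ by a constant times the norm of the controls.

By a \emph{wave} we mean any function $w:\R\to{\mathbb C}^{2N}$ that satisfies \eqref{rec} with $g=0$ at every point. No measurability is required. Every state determines a unique wave, and each component of $w(t)$ is a finite linear form in the state. In particular, functions \eqref{dal} that satisfy the homogeneous vertex conditions on an open time interval extend uniquely to a wave.

The \emph{output} of a wave is $y=(\Pi_1+\Pi_2)w=(\Pi_1\zeta+\Pi_2\xi)/2$. The wave is \emph{silent} on a set if $y=0$ there. It is a \emph{pulse wave} if its support meets each bounded interval in a finite set, or equivalently if its state has finite support.

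\begin{lemma}\label{red}
Suppose the controls are sweeping. Then $\To$ does not depend on $q$, and the following hold.

a) If every wave silent on an open interval of length $T$ is zero, then $\To\leq T$. This hypothesis holds for all $T>2L$.

b) If a nonzero pulse wave is silent on an open interval of length $T$, then $\To\geq T$.
\end{lemma}

Proof: Let $\Phi^q_T$ map the controls to $(u(\cdot,T),u_t(\cdot,T))$, and let $\mR_T$ be its range. Let $\Psi_T$ map $g\in L^2(0,T;U_1\oplus U_2)$ to the state at time $T$, an element of $\bigoplus_\al L^2(0,l_\al)$.

{\bf Step 1.} The maps $(f_1,f_2)\mapsto g$ and $(\phi,\psi)\mapsto(\psi\pm\phi')/2$ are Fredholm, and they intertwine $\Phi^0_T$ with $\Psi_T$. If $u^0$ is the solution for $q=0$, then $u-u^0$ solves the equation with source $-qu^0$ and homogeneous vertex conditions. The map from the controls to $u^0\in L^2(\Om\times(0,T))$ is compact, so $\Phi^q_T-\Phi^0_T$ is compact. Hence $\mR_T$ has finite codimension if and only if the range of $\Psi_T$ does, and in that case $\mR_T$ is closed.

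{\bf Step 2.} Suppose $\mR_T$ has finite codimension and $T'>T$. We show that $\mR_{T'}$ is the whole space. Let $E(s)$ be the group of the uncontrolled equation. Extending controls by zero shows that $\mR_{t+s}$ contains both $\mR_t$ and $E(s)\mR_t$. The codimension is a nonincreasing integer, so $\mR_{T_1}=\mR_{T_2}$ for some $T\leq T_1<T_2\leq T'$. This space is invariant under $E(s)$ for $s\geq0$.

If it is proper, it is annihilated by a functional $\ell\neq0$ with $\ell\circ E(s)=e^{\mu s}\ell$. Expansion in the eigenfunctions of $-d^2/dx^2+q$ shows that $\ell(\phi,\psi)=\langle\psi+\mu\phi,\chi\rangle$, where $\chi$ is an eigenfunction with eigenvalue $-\mu^2$. By Green's formula,
$$\int_0^{T_1}e^{\mu(T_1-t)}\big(\langle f_1(t),\pa\chi\rangle-\langle f_2(t),\chi|_V\rangle\big)\,dt=0$$
for all controls. Thus $\Pi_1\pa\chi=\Pi_2\chi|_V=0$. The sweeping property and uniqueness for ordinary differential equations give $\chi=0$, a contradiction. So $\To$ is the infimum of those $T$ for which the range of $\Psi_T$ has finite codimension, and this does not involve $q$.

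{\bf Step 3.} Let $w$ be a wave with square integrable state. Since $S$ is unitary, the norm of the state is conserved, and the inner product of $\Psi_Tg$ with the state of $w$ at time $T$ equals $\int_0^T\langle g,Sy\rangle\,dt$.

Under the hypothesis of b), convolve the pulses with functions in $L^2(0,\ep)$. For small $\ep$ this gives an infinite dimensional space of locally square integrable waves, silent on an interval of length $T-\ep$. Hence the range of $\Psi_{T-\ep}$ has infinite codimension, which proves b).

Under the hypothesis of a), the forms $y_k(t)$, $0<t<T$, have no common zero among all nonzero states. The space of all states is the algebraic dual of the space of finite forms, so these forms span the latter. Thus for each $\al$ and each $s\in[0,l_\al]$ there is a finite identity
$$w_\al(s+\sigma)=\sum_\nu c_\nu\,y_{k_\nu}(t_\nu+\sigma),\qquad 0<t_\nu<T,$$
valid for all waves. It holds first for $\sigma=0$, and then for all $\sigma$ by translation. Square it, integrate over small $|\sigma|$, and cover $[0,l_\al]$ by finitely many of the resulting intervals. This bounds the $L^2$ norm of the state by $C\|y\|_{L^2(0,T)}$, so $\Psi_T$ is onto.

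Finally, let $w$ be silent for $|t|<T/2$, with $T>2L$. By \eqref{dal} and induction on $k$, both $\xi$ and $\zeta$ vanish at one end of $e_k$ for $|t|<T/2-l_1-\cdots-l_{k-1}$. Hence the state at time $0$ is zero. $\Box$

Applying b) to a single pulse placed inside an edge gives \eqref{tt}.

\subsection{Control time for the three-point star}\label{star}

We prove Theorem \ref{thm2}. Write $T=L+2\eta$, assume $T>l_1$, and put $W=(-T/2,T/2)$ and $\Lambda=a\Z+b\Z$. We use the following observation several times.

\begin{quote}
(M) Let $\al<\beta$ lie in an open interval $J$. Suppose reflection in $\al$ maps $J\cap(-\infty,\al)$ into $J$, and reflection in $\beta$ maps $J\cap(\beta,\infty)$ into $J$. Then a function on $J$ that is invariant under these two partial reflections extends uniquely to a function on $\R$ symmetric about $\al$ and $\beta$.
\end{quote}
This holds because finitely many of the partial reflections carry any point of $J$ into $[\al,\beta]$.

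{\bf Step 1.} Let $\f_j(t)$ be the amplitude leaving the leaf $v_j$ at time $t$. At $v_0$ we have $\xi_j=\f_j(t-l_j)-\f_j(t+l_j)$ and $\zeta_j=\f_j(t-l_j)+\f_j(t+l_j)$. Silence means $\f_1=\xi_2=0$. So the waves silent on $W$ correspond to functions $\f_j$, defined for $|t|<T/2+l_j$, such that for $t\in W$
\begin{equation}\label{sil}
\f_1(t)=0,\qquad \f_1(t\mp l_1)=\f_3(t\pm b),\qquad 2\f_2(t\pm a)=\f_3(t-b)+\f_3(t+b).
\end{equation}
The first two relations determine $\f_1$. They are consistent exactly when $\f_3=0$ on $I\cup(-I)$, where
$$I=(l_1+b-T/2,\ b+T/2)=\big(ka-r_1-\eta,\ (k+1)a+r_2+\eta\big).$$
Here $r_1,r_2$ are the initial values, and $|r_1-r_2|\leq a$.

Call $(P,Q)$ a \emph{matched pair} if $P$ is symmetric about every point of $a\Z$, $Q$ is symmetric about every point of $b\Z$, and $P=Q$ on $I$. Let $\Gamma$ be the group of maps $t\mapsto\pm t+2\omega$, $\omega\in\Lambda$. Its orbits are dense. We claim:

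\smallskip
(i) If there is a nonzero matched pair with locally finite supports, then $\To\geq T$.

(ii) If $\eta>d_0$ and $Q$ is $\Gamma$-invariant in every matched pair, then $\To\leq T$.
\smallskip

On a coset $t_0+2\Lambda$ define $\chi(t_0+2\mu a+2\nu b)=(-1)^\nu$. This is possible because $a/b$ is irrational.

For (i), restrict the pair to a coset on which it is nonzero and multiply it by $\chi$. Now $P(t+2a)=P(t)$, $Q(t+2b)=-Q(t)$, and $P=Q$ on $\pm I$. The formulas
\begin{equation}\label{PQ}
\f_3=P-Q,\qquad 2\f_2(t+a)=P(t-b)+P(t+b)
\end{equation}
give a pulse wave satisfying \eqref{sil}. If $\f_2=0$, then $P$ has the periods $2a$ and $4b$ and locally finite support. In that case $P=0$, so $\f_3\neq0$. Thus the wave is nonzero, and Lemma \ref{red}b) applies.

For (ii), take a solution of \eqref{sil} and extend $\f_2$ with period $2a$. The rotation by $2b$ on $\R/2a\Z$ has only infinite orbits. We can therefore solve the second equation in \eqref{PQ} for a $2a$-periodic $P$, orbit by orbit. By \eqref{sil}, $P-\f_3$ extends to a function $Q$ with $Q(t+2b)=-Q(t)$.

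If $t_0\notin\Lambda$, the coset $t_0+2\Lambda$ is disjoint from its negative. Take $\chi P$ and $\chi Q$ on this coset, extend them evenly, and set them to zero elsewhere. This gives a matched pair. By hypothesis both of its members are symmetric about $a\Z$. They agree on $[ka,(k+1)a]\subset I$, so they coincide. Hence $P=Q$ off $\Lambda$, and by \eqref{PQ} the functions $\f_2,\f_3$ vanish off $\Lambda$.

Now let a wave be silent on a neighborhood of $\overline W$. Apply the above to it and to a small translate by some $\sigma\notin\Lambda$. This gives $\f_2=\f_3=0$ on their intervals, so the wave is zero. Lemma \ref{red}a) proves (ii).

{\bf Step 2.} With data $(B,c_1,r_1,c_2,r_2)$ we associate the \emph{folding problem}: find $Q$ on $\R$, symmetric about $0$ and $B$, such that
\begin{equation}\label{fold}
Q(c_i+s)=Q(c_i-s)\quad\mbox{for } |s|<R_i:=r_i+\eta,\qquad i=1,2 .
\end{equation}
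Replacing a center $c_i$ by $\langle c_i\rangle_B$ does not change the problem. If $\eta>d_0$, then (M) applied to $I$ shows that $Q$ belongs to a matched pair exactly when it solves the initial folding problem. In that case $P$ has locally finite support if $Q$ does. The reflections in $0,B,c_1,c_2$ generate $\Gamma$.

Suppose step $n$ is not a stopping step, and $\eta>d_n$, so that $R_i>c_i$. Let $J=(c_i-R_i,\ 2B-c_i+R_i)$. By the choice of $i$, this interval contains $(c_j-R_j,c_j+R_j)$. Consider the functions on $J$ that are symmetric about $B$, about $0$ within radius $R_i-c_i$, about $c_i$ within radius $R_i$, and about $c_j$ within radius $R_j$.

By (M) with the points $0,B$, these are exactly the restrictions of solutions of the folding problem. By (M) with the points $c_i,B$, they are also exactly the restrictions of functions symmetric about $c_i$ and $B$ that satisfy \eqref{fold} with centers $0,c_j$ and radii $R_i-c_i,R_j$. After the change of variable $x\mapsto B-x$, this is the folding problem with the data \eqref{step}.

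We obtain a bijection between the solutions before and after the step. It preserves local finiteness of supports. The group generated by the four reflections is unchanged up to the change of variable, so we keep calling it $\Gamma$, and the bijection preserves $\Gamma$-invariance. At all times $r_1+r_2=B$ and $r_1,r_2\geq-d$, where $d=\sup d_n$.

{\bf Step 3.} If the algorithm never stops, then $B\to0$. To see this, undo the changes of variable. The segment between the two points of global symmetry is then shortened alternately from the left and from the right. A step that removes length $c$ moves each center by at most $2c$, so both centers converge.

Suppose the limiting segment has positive length. The removed lengths tend to zero, so each of its endpoints is the limit of one center. Eventually all left steps use the same center, and the right steps do not move it. After a left step of length $c$, this center is again at distance $c$ from the left end. So the left steps eventually have a constant positive length, which is impossible.

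It follows that $d\geq0$: either $-2d\leq B\to0$, or the algorithm stops with $d\geq d_n=r_i\geq-d$.

{\bf Step 4.} Let $\eta>d$. Since $Q$ has period $2B$, condition \eqref{fold} with $R_i>B$ makes $Q$ globally symmetric about $c_i$. If the algorithm never stops, then eventually $R_1,R_2\geq\eta-d>B$. If it stops with $c_i\in\{0,B\}$, then $R_j=B-r_i+\eta>B$. In both cases all solutions are $\Gamma$-invariant. By Step 2 and (ii), $\To\leq L+2d$.

Now let $\eta<d$ differ from all $d_n$, and take the first $n$ with $\eta<d_n$. We construct a nonzero matched pair with locally finite supports. For $n\geq1$, by Step 2 it suffices to find such a solution of the folding problem present at step $n$.

Case 1: $n=0$. Say $r_1+\eta<0$; the other case is symmetric. Then $I\subset(ka,(k+2)a)$. Take $Q=0$, and let $P$ be the indicator of $ka+2a\Z$.

Case 2: $n\geq1$ is not a stopping step. Then $c_i-R_i>0$ for both $i$, so both intervals $(c_i-R_i,c_i+R_i)$ lie in $(0,2B)$. The indicator of $2B\Z$ is a solution.

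Case 3: the algorithm stops at step $n$, with $c_i\in\{0,B\}$. Condition $i$ in \eqref{fold} is then automatic. The ratio $c_j/B$ is irrational because $\Gamma$ has dense orbits, and $R_j=B-r_i+\eta<B$. For even $Q$, condition $j$ links the points $s-c_j$ and $s+c_j$ of $\R/2B\Z$ whenever $|s|<R_j$. Every orbit of the rotation by $2c_j$ enters the omitted arc in both directions, so the linked classes are finite. The indicator of the union of a class and its negative is a solution.

By (i), $\To\geq L+2d$. Finally, the initial values satisfy $r_i\geq(b-a)/2$. For $\eta>(a+b)/2$ both initial radii therefore exceed $B=b$, and (ii) gives $\To\leq L+a+b$. $\Box$

\subsection{Control time for graphs with cycles and for trees}\label{cyc}

Let $T>\la$ and $\tau=T-\la$. Call a function $f$ on an open interval $W$ of length $T$ \emph{admissible} if it vanishes at all points closer than $\tau$ to an endpoint of $W$, and if $f(t+p)=f(t)$ whenever $p\in\mP$ and $t,t+p\in W$.

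\begin{lemma}\label{per}
Let $T>\max(\la,\max\mP)$, and suppose $T\neq s_n+2a_n$ for all $n$. If $T>\Theta(\la,\mP)$, every admissible function is zero. If $T<\Theta(\la,\mP)$, there is a nonzero admissible function with finite support.
\end{lemma}

Proof: Put $T_n=T-s_n$. Let $A_n$ be the space of functions on $(0,T_n)$ that have the periods $\mP_n$ and vanish within $\tau$ of the endpoints. We claim that if $T_n>2a_n$, then restriction is a bijection from $A_n$ to $A_{n+1}$, whose inverse is extension with period $a_n$.

Let $f$ have period $a_n$ on $(0,T_n)$, and let $p>a_n$. Both $t$ and $t+p$ lie in $(0,T_n)$ exactly when both $t$ and $t+p-a_n$ lie in $(0,T_{n+1})$, and then $f(t+p)=f(t+p-a_n)$. So the period conditions correspond. If $\tau\leq T_{n+1}$, the vanishing conditions correspond as well, because the right zone is shifted by one period. If $\tau>T_{n+1}>a_n$, both spaces are zero. This proves the claim.

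Let $T>\Theta$. If $T_n>2a_n$ for all $n$, then $a_n\to0$, and $A_n=0$ as soon as $a_n<\tau$. Otherwise take the first $n$ with $T_n<2a_n$. Since $T>\Theta$, we have $T>2\la-s_n$, that is, $2\tau>T_n$. Again $A_n=0$. In both cases $A_0=0$.

Let $T<\Theta$. Then $2\tau<T_n<2a_n$ for some $n$. As $T_n$ decreases, this also holds for the first $n$ with $T_n<2a_n$. The indicator of the midpoint of $(0,T_n)$ lies in $A_n$, and its preimage in $A_0$ has finite support. $\Box$

\medskip
{\bf Proof of Theorem \ref{thm3}a).} By \eqref{tt} we need only consider $T>\max(\la,\max\mP)$. Let a wave be silent on $W=(-T/2,T/2)$. For $t\in W$ we have $\xi=0$ at $v_0$. So all amplitudes arriving at $v_0$ have a common value $f(t)$, and all those leaving equal $-f(t)$.

A Dirichlet leaf reflects with the factor $-1$, and a delta-prime vertex of degree two transmits with the factor $-1$. An amplitude $-f(t)$ entering a petal of period $p$ therefore returns as $f(t)$ at time $t+p$. Silence at the controlled leaf gives $f(t)=0$ when $t+\la$ or $t-\la$ lies in $W$. Thus $f$ is admissible.

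Follow any characteristic present at time $0$ in both directions, through the fixed leaves and the vertices of degree two. It meets $v_0$ or the controlled leaf at a time in $W$. So if $f=0$, the wave is zero.

Conversely, let $f\neq0$ be admissible with finite support; then $T\leq2\la$. On every edge at $v_0$, and for each $t\in W$, assign the amplitude $f(t)$ to the characteristic arriving at time $t$ and $-f(t)$ to the one leaving. Continue these through the other vertices, and give amplitude zero to all remaining characteristics. The periods of $f$ make this consistent during $W$, and its vanishing conditions give silence at the leaf. We obtain a nonzero pulse wave silent on $W$. Lemmas \ref{red} and \ref{per} complete the proof. $\Box$

\medskip
{\bf Proof of Theorem \ref{thm3}b).} Write the control time as $2h+T$. By \eqref{tt} we may assume $T>\max(\la,2x_{n+1})$. Put $W=(-T/2,T/2)$, and let $x\in[-\la,x_{n+1}]$ be the coordinate along the path, with $x=0$ at $v_1$. Define a function $\theta$ on $\Om$ by
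$$\theta=T/2-\max(x,0)\ \mbox{ on the path},\qquad \theta=\theta(v_k)+\dist(\cdot,v_k)\ \mbox{ on } \Om_k .$$
It is positive and $1$-Lipschitz, and it equals $h+T/2$ at the controlled leaves.

Let a wave be silent for $|t|<h+T/2$. Working inward from the leaves with \eqref{dal}, we find that it vanishes on each $\Om_k$ for $|t|<\theta$. For $|t|<\theta(v_k)$ the Kirchhoff conditions then have two consequences. At $v_1,\ldots,v_n$ we have $u_t=0$, and $u_x$ is continuous along the path. At $v_0$ we have $u_t=u_x=0$. With $f(t)=u_x(0,t)/2$ for $t\in W$, it follows that
\begin{equation}\label{path}
u_t=f(t+x)-f(t-x),\qquad u_x=f(t+x)+f(t-x)
\end{equation}
for $x\geq0$, $|t|<\theta$. For $2\leq k\leq n+1$, the condition $u_t=0$ at $x_k$ says exactly that $f$ has period $2x_k$ on $W$. The conditions at $v_0$ give $f=0$ on $W\cap(W\pm\la)$. So $f$ is admissible. If $f=0$, the state at time $0$ vanishes; on the edge $v_0v_1$ this uses $T>\la$.

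Conversely, let $f\neq0$ be admissible with finite support, and extend it by zero. Use \eqref{path} on the whole path and zero on the subtrees. All vertex conditions hold in the region $|t|<\theta$. Since $\theta$ is $1$-Lipschitz, characteristics traced from this region toward $t=0$ stay inside it. The pulse wave with the same state at time $0$ therefore agrees with these formulas throughout the region. It is nonzero and silent for $|t|<h+T/2$. Now apply Lemmas \ref{red} and \ref{per}. $\Box$

\medskip
{\bf Proof of Theorem \ref{thm4}.} By independence, each $\mP_n$ has three elements. Half their sum is $\la_n=\la-s_n$. Let $z^{(n)}$ be the triple of the numbers $\la_n-p$, $p\in\mP_n$, so that $z^{(0)}=z$. Its largest entry is $\la_n-a_n$, and the other two add up to $a_n$. In $z^{(n+1)}$ the largest entry is replaced by $\la_n-2a_n$, and the other two are unchanged. This is the operation that defines $\gamma$. Since $\la_n>a_n$,
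$$\min(s_n+2a_n,\ 2\la-s_n)-\la=\min(2a_n-\la_n,\ \la_n)=-(\la_n-2a_n),$$
which is minus the new entry.

Any two entries of $z^{(n)}$ have a positive sum, so at most one is negative. A negative entry is never the largest, so it never changes again. Hence $\Theta=\la+\gamma(z)$. Since $\la>\max\mP$, we have $T_0=2h+\la$, and the theorem follows. $\Box$

\subsection{Proof of Theorem \ref{thm1}}\label{proof}

The first sentence of part a) is contained in Lemma \ref{red}. To prove \eqref{holder}, we show that $\To$ is approached to within $\ep$ by pulse waves whose pulse times are integer combinations of the lengths with coefficients $O(1/\ep)$. Such waves survive a change of the lengths of size $\ep^2$.

Let $l\in\mK$ be independent, and now put $\Lambda=\{n\cdot l:\ n\in\Z^N\}$. The restriction of a wave to a coset of $\Lambda$, extended by zero, is again a wave. A wave supported in $\Lambda$ is determined by its \emph{coordinates} $w_\al(t)$, $t\in\Lambda\cap[0,l_\al)$. We call $(n_1,\ldots,n_{N-1})$ the \emph{position} of $t=n\cdot l$, and we measure distances between positions in the maximum norm. We use three facts.

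\smallskip
(A) For a bounded interval $J$, the number of $t\in\Lambda\cap J$ with a given position is bounded. The number with position in the cube $Q_M=\{1,\ldots,M\}^{N-1}$ is $(|J|/l_N+o(1))M^{N-1}$ as $M\to\infty$. This is Weyl's equidistribution theorem.

(B) The value $w(n\cdot l)$ depends only on coordinates at points $m\cdot l$ such that $n-m$ or $m-n$ has nonnegative entries. This follows by iterating \eqref{rec} forward or backward.

(C) By (B), for $t$ in a bounded interval, $y(t)$ depends only on coordinates whose positions are within a fixed distance $\rho$ of the position of $t$.
\smallskip

For the interval $[0,2L]$, the bound in (A) and the distance $\rho$ depend only on $N$ and $\mK$.

Let $T_p(l)$ be the supremum of the lengths of open intervals on which some nonzero pulse wave is silent. By Lemma \ref{red}, $T_p\leq\To\leq2L$.

{\bf Step 1.} We show that $\To=T_p$. Fix $T>T_p$ and $0<\ep<T$. Let $Y$ be the span of the forms $y_k(t)$, $t\in\Lambda\cap(0,T)$. Let $Z_M$ be the space of linear forms in the coordinates with positions in $Q_M$.

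No nonzero pulse wave is silent on $(0,T)$, so the restrictions of these forms $y_k(t)$ to the coordinates in $Q_M$ span $Z_M$. By (A) and (C), all but $O(M^{N-2})$ of them either belong to $Z_M$ or restrict to zero. Hence $Y\cap Z_M$ has codimension $O(M^{N-2})$ in $Z_M$.

Fix $k$. By (A) and (C), the number of $s\in\Lambda\cap(T+\ep/2,T+\ep)$ with $y_k(s)\in Z_M$ is at least of order $M^{N-1}$. For large $M$ we therefore find
$$\sum_{\nu=1}^rc_\nu\,y_k(t_\nu)\in Y,\qquad T+\ep/2<t_1<\cdots<t_r<T+\ep,\qquad c_r\neq0 .$$

Let $w$ be any wave silent on $(-\ep,T+\ep)$. Applying this relation to its translates gives $\sum c_\nu y_k(t_\nu+\sigma)=0$ for $|\sigma|\leq\ep$. Solve for the last term, increasing $\sigma$ in steps of $t_r-t_{r-1}$ if $r>1$. This shows that $y_k=0$ up to time $t_r+\ep$. So $w$ is silent on $(-\ep,T+3\ep/2)$. Repeating the argument with translates, we find that $w$ is silent on a half-line, and hence is zero. By Lemma \ref{red}a), $\To\leq T+2\ep$.

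{\bf Step 2.} From now on, $C$ denotes constants that depend only on $N$ and $\mK$. Let $0<\ep\leq1$ and $0<T<T_p(l)-\ep$. We find a nonzero pulse wave, supported in $\Lambda$ and silent on $(0,T)$, whose nonzero coordinates have positions in a cube of side $C/\ep$.

By restricting to a coset, translating, and using the density of $\Lambda$, we get a nonzero pulse wave $w$ that is supported in $\Lambda$ and silent on $(0,T+\ep)$. Its translates $w(\cdot+s)$, $s\in\Lambda\cap(0,\ep)$, are silent on $(0,T)$. They are linearly independent, because a relation among them would extend the silence of $w$ to a half-line, as in Step 1.

Take those $s$ whose positions lie in $Q_M$. By (A), the corresponding translates span a space $\mathcal V_M$ of dimension $(\ep/l_N+o(1))M^{N-1}$. The nonzero coordinates of its elements have positions in a single cube of side $M+O(1)$, where the $O(1)$ term depends on $w$.

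Let $H$ be an integer. Call a position a \emph{wall} if one of its entries is congruent modulo $H$ to one of $0,1,\ldots,2\rho$. The other positions form cubical cells of side less than $H$. Vanishing of all coordinates at the walls imposes at most $(C/H+o(1))M^{N-1}$ linear conditions on $\mathcal V_M$. We can choose $H\leq C/\ep$ so that, for large $M$, this number is less than $\dim\mathcal V_M$. Then some nonzero element of $\mathcal V_M$ vanishes at the walls.

By (C), each form $y_k(t)$ with $0<t<T$ involves at most one cell. Keep the coordinates in one cell where they are not all zero, and set the others to zero. The resulting wave is still silent on $(0,T)$, as required.

{\bf Step 3.} Let $l'\in\mK$ be independent, with $|l-l'|=\ep^2$. Translate the wave from Step 2 by the time of one of its nonzero coordinates, and call the result $w$. It is silent on an interval $J\subset[-2L,2L]$ of length $T$. By (B), each point $n\cdot l$ of its support satisfies
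$$n=m\pm\nu,\qquad \nu\in\Z_{\geq0}^N,\qquad |m|\leq C/\ep,\qquad |m\cdot l|\leq L .$$

Define $w'(n\cdot l')=w(n\cdot l)$, and $w'=0$ elsewhere. Written in terms of $n$, equation \eqref{rec} does not involve the lengths. So $w'$ is a nonzero wave for the lengths $l'$. We have $|m\cdot l'|\leq C$, so a bound on $|n\cdot l'|$ gives a bound on $|\nu|$. Thus $w'$ is a pulse wave.

If $n\cdot l'\in J$ lies in its support, then $|n|\leq C/\ep$, and so $|n\cdot l'-n\cdot l|\leq C\ep$. Therefore $w'$ is silent on $J$ shortened by $C\ep$ at each end. Letting $T$ increase to $T_p(l)-\ep$ and using Step 1, we get
$$\To(l')\geq\To(l)-C\ep=\To(l)-C|l-l'|^{1/2}.$$
This inequality is trivial if $T_p(l)\leq\ep$ or $|l-l'|>1$. Exchanging $l$ and $l'$ proves part a).

{\bf Step 4.} For part b), take the bouquet whose petals are three edges. Let
$$Az=(z_1+z_2+z_3,\ z_1,\ z_3),\qquad \kappa=(1+\sqrt5)/2 .$$
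For positive $z$, the first subtraction turns $Az$ into a permutation of $z$, so $\gamma(Az)=\gamma(z)$. The matrix $A$ is unimodular, with eigenvalues $\kappa$, $1$, $-1/\kappa$. The last eigenvalue has the eigenvector $(1,-\kappa,0)$.

Near $(3,2,2)$ we have $\gamma(z)=z_2+z_3-z_1$. Choose there two independent triples $z$ and $z'=z+t(1,-\kappa,0)$ with $t\neq0$. Then $\gamma(z)\neq\gamma(z')$. The triples $\kappa^{-n}A^nz$ and $\kappa^{-n}A^nz'$ are positive and independent, and their distance is $O(\kappa^{-2n})$. Both converge to a positive multiple of $(\kappa,1,0)$. By homogeneity, their values of $\gamma$ differ by $\kappa^{-n}|\gamma(z)-\gamma(z')|$.

For each of these triples, take the pairwise sums of its entries as periods and the sum of all three as root length. The edge lengths of these stars stay in a compact subset of $(0,\infty)^4$. The two stars with index $n$ have lengths $O(\kappa^{-2n})$ apart. By Theorem \ref{thm4}, their optimal times differ by at least $c\kappa^{-n}$ for large $n$, with $c>0$.

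Finally, change each root length by less than $\kappa^{-2n}$ so that the four lengths become independent. Since $\Theta$ is $2$-Lipschitz in $\la$, both estimates persist. So \eqref{holder} fails with any exponent greater than $1/2$. $\Box$

\begin{thebibliography}{99}

\bibitem{ADJL} K. Ammari, A. Duca, R. Joly and K. Le Balc'h, The Graph Geometric Control Condition, arXiv:2503.18864.

\bibitem{AmS} K. Ammari and M. Sini, Controllability of the 1D wave equation by point sources: outgoing states, circle rotations and small divisors, arXiv:2611.33568.

\bibitem{AS} P. Arnoux and \v S. Starosta, The Rauzy gasket, in {\it Further Developments in Fractals and Related Fields}, Birkh\"auser, 2013, 1--23.

\bibitem{AE} S. Avdonin and J. Edward, Exact controllability for wave equation on general metric graphs with non-smooth controls, Appl. Math. Optim. 92 (2025); arXiv:2301.10269.

\bibitem{AEL} S. Avdonin, J. Edward and G. Leugering, Exact controllability for the wave equation on a graph with cycle and delta-prime vertex conditions, arXiv:2210.03790.

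\bibitem{AI} S. Avdonin and S. Ivanov, {\it Families of Exponentials}, Cambridge University Press, 1995.

\bibitem{AZ1} S. Avdonin and Y. Zhao, Exact controllability of the 1-D wave equation on finite metric tree graphs, Appl. Math. Optim. 83 (2021), 2303--2326.

\bibitem{AZ2} S. Avdonin and Y. Zhao, Exact controllability of the wave equation on graphs, Appl. Math. Optim. 85 (2022).

\bibitem{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, SIAM J. Control Optim. 30 (1992), 1024--1065.

\bibitem{CMR} M. G. Castelli, F. Mignosi and A. Restivo, Fine and Wilf's theorem for three periods and a generalization of Sturmian words, Theoret. Comput. Sci. 218 (1999), 83--94.

\bibitem{DZ} R. D\'ager and E. Zuazua, {\it Wave Propagation, Observation and Control in 1-d Flexible Multi-structures}, Springer, 2006.

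\bibitem{El} G. Elek, On the analytic zero divisor conjecture of Linnell, Bull. London Math. Soc. 35 (2003), 236--238.

\bibitem{FW} N. J. Fine and H. S. Wilf, Uniqueness theorems for periodic functions, Proc. Amer. Math. Soc. 16 (1965), 109--114.

\bibitem{GLP} D. Gaboriau, G. Levitt and F. Paulin, Pseudogroups of isometries of $\R$ and Rips' theorem on free actions on $\R$-trees, Israel J. Math. 87 (1994), 403--428.

\bibitem{GM} R. Guti\'errez-Romo and C. Matheus, Lower bounds on the dimension of the Rauzy gasket, Bull. Soc. Math. France 148 (2020), 321--327.

\bibitem{LLS} J. Lagnese, G. Leugering and E. J. P. G. Schmidt, {\it Modeling, Analysis and Control of Dynamic Elastic Multi-Link Structures}, Birkh\"auser, 1994.

\bibitem{PS} M. Pollicott and B. Sewell, An upper bound on the dimension of the Rauzy gasket, arXiv:2110.07264.

\bibitem{TZ} R. Tijdeman and L. Zamboni, Fine and Wilf words for any periods, Indag. Math. 14 (2003), 135--147.

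\end{thebibliography}

\end{document}
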